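\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\tr}{\mathrm{tr}\,}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}
\title{The constant in the law of robustness\\ for two-layer neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bubeck, Li and Nagaraj conjectured that the smoothest two-layer network with $k$ neurons fitting $n$ random labels in dimension $d$ has Lipschitz constant of order $\sqrt{n/k}$. We determine the leading constant in two regimes. When $k \ll d \ll n \ll kd$, with polylogarithmic gaps in the last two relations, a ReLU network fits the data exactly with Lipschitz constant $(c_*+o(1))\sqrt{n/k}$, where
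\[
c_* = \sqrt2\,\Gamma(5/4)/\Gamma(3/4) = 1.0460\ldots
\]
No network with linearly independent weight vectors does better, even if each neuron has its own data-dependent activation. The same $c_*$ is the optimal constant for the spectral norm proxy of the Lipschitz constant, with no assumption on the weights. When $1 \ll k\ll n\ll d$, the optimal constant over all networks is $\sqrt2$. The number $1/c_*$ is the ground state energy of a spherical spin glass, and the optimality of ReLU comes from Borell's noise stability theorem.
\end{abstract}

\section{Introduction}
A two-layer network on $\R^d$ with $k$ neurons and activation $\psi$ is a function
\begin{equation}\label{eq:net}
f(x)=\sum_{\ell=1}^k a_\ell\,\psi(w_\ell\cdot x+b_\ell)\,.
\end{equation}
As in \cite{BLN}, let $\cF_k(\psi)$ be the set of such functions, and let $W$ be the matrix with rows $w_\ell$. Given random points $x_i$ with random signs $y_i$, we ask how small the Lipschitz constant of $f$ can be subject to
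\begin{equation}\label{eq:fit}
f(x_i)=y_i \quad\text{for all } i\in[n]\,.
\end{equation}

Bubeck, Li and Nagaraj \cite{BLN} conjectured that the answer lies between $c\sqrt{n/k}$ and $C\sqrt{n/k}$ whenever $n/d\lesssim k\lesssim n$. They proved the lower bound for $n\approx d$. They also proved it, with $c=1$ and no biases, for the proxy $\Lip(\psi)\|a\|\,\|W\|_\op$. Their construction for general widths has Lipschitz constant of order $n\log(d)/k$. The lower bound was later established up to a logarithm by Bubeck and Sellke \cite{BS} for polynomially bounded weights, and by Shmalo \cite{Shmalo} for piecewise linear activations with arbitrary weights. These results concern the order of magnitude. They do not say whether the optimum has a precise asymptotic value, or whether the choice of activation affects it.

We answer both questions for networks with fewer neurons than input dimensions (Theorems \ref{thm:LB}, \ref{thm:UB} and \ref{thm:high}). The main constant is the reciprocal of
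\begin{equation}\label{eq:Estar}
E_*=\int_0^1\sigma(q)\,dq=\frac{\Gamma(3/4)}{\sqrt2\,\Gamma(5/4)}=0.9559\ldots,
\qquad \sigma(q)=\sqrt{\frac2\pi}\,(1-q^2)^{-1/4}\,.
\end{equation}
We write $c_*=1/E_*$. Section \ref{sec:law} states the results, Section \ref{sec:UB} builds the networks, and Section \ref{sec:LB} proves the lower bounds.

\paragraph{Consequences for the conjectures.} The lower bound conjectured in \cite{BLN} cannot hold with any $c>c_*$. In our main regime the conjectured upper bound holds with any $C>c_*$, even for the Lipschitz constant on all of $\R^d$. In the same regime, the constant $1$ in the spectral norm bound \cite[Theorem 3]{BLN} can be raised to $c_*$ and no further.

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm and $\Lip(f)$ for the Lipschitz constant on $\R^d$, the notion used in \cite[Theorems 3 and 4]{BLN}. Limits are taken as $d\to\infty$. The relation $A\ll B$ means $A/B\to0$, and ``with high probability'' means with probability tending to $1$. The constants $c,C>0$ may change from line to line and may depend on a fixed accuracy parameter $\epsilon$. The letter $Z$ denotes a standard normal variable, and $X$ is the matrix with rows $x_i$. Standard facts on Gaussian concentration, nets, chaining and singular values can be found in \cite{Ver}.

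\paragraph{Generic data.} We use the Gaussian model of \cite{BLN}: the $x_i$ are independent $N(0,I_d/d)$ vectors and the $y_i$ are independent uniform signs. In the proofs, except in Sections \ref{sec:simple} and \ref{sec:highLB}, we rescale so that $x_i\sim N(0,I_d)$. This divides Lipschitz constants by $\sqrt d$, so the target value becomes $c_*\sqrt{n/(kd)}$.

\section{A sharp law of robustness}\label{sec:law}
Let $\cR_k$ be the set of functions
\begin{equation}\label{eq:ridge}
f(x)=b+v\cdot x+\sum_{\ell=1}^m g_\ell(w_\ell\cdot x),\qquad m\le k,
\end{equation}
where $w_1,\dots,w_m$ are linearly independent and the $g_\ell:\R\to\R$ are arbitrary. For every $\psi$, this set contains each network \eqref{eq:net} whose weight vectors are linearly independent once parallel neurons are merged.

\begin{theorem}\label{thm:LB}
Let $k\to\infty$ and $d\ll n\ll d^2$. For generic data, with high probability, the following holds for all $\gamma\in[0,1]$ and all $f$ with $\frac1n\sum_i|f(x_i)-y_i|\le\gamma$.
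\begin{enumerate}
\item[(a)] If $f\in\cR_k$, then $\Lip(f)\ge(1-\gamma-o(1))\,c_*\sqrt{n/k}$.
\item[(b)] If $f$ is given by \eqref{eq:net} with any weights and any $1$-Lipschitz $\psi$, then
\[
\|a\|\,\|W\|_\op\ge(1-\gamma-o(1))\,c_*\sqrt{n/k}\,.
\]
\end{enumerate}
\end{theorem}

Both bounds are attained by one function.

\begin{theorem}\label{thm:UB}
Let $k\ll d$ and $d\log^{10}d\le n\le kd/\log^{10}d$. For generic data, with high probability, there is $f\in\cF_k(\ReLU)\cap\cR_k$ satisfying \eqref{eq:fit} and
\[
\Lip(f)\le(c_*+o(1))\sqrt{n/k}\,.
\]
Moreover $f$ has a representation \eqref{eq:net} with $\psi(t)=|t|$ in which $\|a\|\,\|W\|_\op$ obeys the same bound.
\end{theorem}

\paragraph{Two regimes.} The theorems above cover, for instance, $k=d^\alpha$ and $n=d^\beta$ with $1<\beta<1+\alpha<2$. With fewer points than dimensions the constant is different, the proof is elementary, and linear independence plays no role.

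\begin{theorem}\label{thm:high}
Let $1\ll k\ll n\ll d$. For generic data, with high probability, the infimum of $\Lip(f)$ over all activations $\psi$ and all $f\in\cF_k(\psi)$ satisfying \eqref{eq:fit} is $(\sqrt2+o(1))\sqrt{n/k}$. The same is true if only $\psi=\ReLU$ is allowed.
\end{theorem}

\paragraph{The ideas behind Theorem \ref{thm:UB} (Section \ref{sec:UB}).} We generate a weight vector $w$ by a Gaussian random walk. The covariance of each step solves a semidefinite program that prescribes the variance of all $n$ projections $w\cdot x_i$ at once. This makes $\E|w\cdot x_i|$ nearly an affine function of $y_i$, and the network averages independent copies of the neuron.

Walks steered by semidefinite programs go back to Bansal \cite{Bansal}. Our walk is modelled on Subag's Hessian algorithm for spin glasses \cite{Subag}. Montanari and Zhou \cite{MZ} describe computable projections of Gaussian data by controlled diffusions, for a fixed number of directions and $n$ proportional to $d$. The semidefinite program is a variant of ellipsoid fitting \cite{HKPX,TW,BMMP}, to which universality arguments were applied in \cite{BM}. We need it to be exactly solvable for all right-hand sides in a set of optimal radius; this is [Appendix \ref{app:ell}, Lemma \ref{lem:ell}].

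\paragraph{The ideas behind Theorem \ref{thm:LB} (Section \ref{sec:LB}).} As in \cite{BELM,BLN}, we reduce to the largest correlation between the labels and a single neuron. For $n\gg d$ this correlation, as a function of the weight vector, behaves like the Hamiltonian of a spherical spin glass. The derivative of its covariance function is the Gaussian noise stability of the activation's derivative. Borell's theorem \cite{Borell} then shows that the best derivative is a step function, and the zero-temperature Parisi formula \cite{CS,JT} gives the value $E_*$.

\paragraph{Further open problems.} We do not know whether linear independence can be dropped from Theorem \ref{thm:LB}(a), or whether the bound holds for the Lipschitz constant on the sphere alone. For $k\le d$, a network with a continuous activation that beat $c_*$ would lose its advantage under an arbitrarily small generic perturbation of $W$, since the theorem tolerates fitting error. The constants for $n$ proportional to $d$, and for $k\gtrsim d$, are also left open. Section \ref{sec:norm} shows that $c_*$ is specific to two layers.

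\section{Optimally smooth interpolation}\label{sec:UB}
All our networks have the form $b+\sum_{\ell\le m} a_\ell|w_\ell\cdot x+b_\ell|$. We call $\|a\|\,\|W\|_\op$ the \emph{cost} of this representation. It bounds the Lipschitz constant. Three simple facts will be used.
\begin{itemize}
\item Such a function lies in $\cF_{m+2}(\ReLU)$, because $|t|=2\,\ReLU(t)-t$ and an affine function is a difference of two ReLUs.
\item The constant $b$ is itself an absolute value neuron, with weight vector $0$ and an arbitrarily small outer coefficient.
\item The cost is subadditive. Indeed, by homogeneity one can rescale each summand so that $\|a\|=\|W\|_\op$, and then stack the weight matrices.
\end{itemize}

\subsection{The simplest case: $n\ll d$}\label{sec:simple}
We prove the upper bound in Theorem \ref{thm:high}. With high probability $\|XX^\top-I_n\|_\op=o(1)$ and there are $(1/2+o(1))n$ positive labels. Let $m=k-2$. Let $\Sigma\in\R^{m\times n}$ have independent random signs in the columns with $y_i=1$, and zeros elsewhere. Since $m\ll n$, with high probability $\|\Sigma\|_\op^2=(1/2+o(1))n$.

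Put $W=\Sigma(XX^\top)^{-1}X$. Then $Wx_i$ is the $i$th column of $\Sigma$, so
\[
f(x)=-1+\frac2m\sum_{\ell=1}^m|w_\ell\cdot x|
\]
satisfies \eqref{eq:fit}. Its cost is $2\|W\|_\op/\sqrt m=(\sqrt2+o(1))\sqrt{n/k}$.

\subsection{A random neuron that fits the data on average}
When $n\gg d$ the values $w\cdot x_i$ can no longer be prescribed, but their distributions can. In the next statement, the expectations and the probability in (iii) refer to $w$, with the data held fixed.

\begin{theorem}\label{thm:neuron}
Fix $\epsilon\in(0,1/10)$ and let $d\log^{10}d\le n\le d^2/\log^{10}d$. There is a number $\mu\ge(1-3\epsilon)E_*\sqrt{d/n}$ such that, with high probability, for every $r\in[-1,1]^n$ there is a random vector $w\in\R^d$ with a density and the following properties.
\begin{enumerate}
\item[(i)] $\big|\E|w\cdot x_i|-\sqrt{2/\pi}-\mu r_i\big|\le Cd/n$ for all $i$.
\item[(ii)] $\E e^{\lambda w\cdot x_i}\le e^{\lambda^2}$ for all $i$ and all $\lambda\in\R$.
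\item[(iii)] If the rows of $W$ are $m\ll d$ independent copies of $w$, then $\|W\|_\op\le1+o(1)$ with probability at least $1-e^{-c\sqrt d}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $t_j=j/T$, where $T$ is a constant large enough that $\frac1T\sum_{j<T}\sigma(t_j)\ge(1-\epsilon)E_*$. Put $u_j(z)=\E|z+\sqrt{1-t_j}\,Z|$. For $j<T$, the function $u_j''$ is twice the $N(0,1-t_j)$ density, and therefore
\[
\E\,u_j''(\sqrt{t_j}Z)^2=\frac{2}{\pi(1-t_j)}\,\E e^{-t_jZ^2/(1-t_j)}=\sigma(t_j)^2\,.
\]
Set $h_j=u_j''/\sigma(t_j)$. These functions are bounded and Lipschitz, with $\E h_j(\sqrt{t_j}Z)^2=1$. Also set
\[
\eta=2(1-2\epsilon)\sqrt{d/n},\qquad \mu=\frac{\eta}{2T}\sum_{j<T}\sigma(t_j)\,.
\]

We need two properties of the data. The first is the conclusion of [Appendix \ref{app:ell}, Lemma \ref{lem:ell}] with $B=2\max_j\|h_j\|_\infty$. The second is
\begin{equation}\label{eq:ulln}
\max_{j<T}\ \sup_{\|v\|\le2}\Big|\frac1n\sum_ih_j(v\cdot x_i)^2-\E h_j(\|v\|Z)^2\Big|=o(1)\,.
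\end{equation}
By symmetrization and contraction the left side has expectation $O(\sqrt{d/n})$, so both properties hold with high probability.

\emph{The walk.} Start from $v_0=0$. Given $v_j$, let
\[
\theta_i=\eta\,r_i\,h_j(v_j\cdot x_i),\qquad i\in[n].
\]
If $\|\theta\|>2(1-\epsilon)\sqrt d$, call the step exceptional and replace $\theta$ by $0$. Lemma \ref{lem:ell} provides a matrix $\rho_j$ with
\[
\tr\rho_j=1,\qquad \frac1{Kd}I\preceq\rho_j\preceq\frac KdI,\qquad x_i^\top\rho_jx_i=1+\theta_i\ \text{ for all } i.
\]
For definiteness take the one of least Frobenius norm. Draw $v_{j+1}\sim N(v_j,\rho_j/T)$, and output $w=v_T$. This vector has a density, and (ii) holds because $1+\theta_i\le2$.

For (iii), fix a unit vector $\alpha\in\R^m$. The vector $W^\top\alpha$ is a sum of conditionally Gaussian increments to which [Appendix \ref{app:gauss}, Lemma \ref{lem:norm}] applies, with total time $1$. A union bound over a $1/4$-net of size $9^m$ gives $\|WW^\top-I\|_\op\le C(\sqrt{m/d}+d^{-1/4})$ with the stated probability.

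\emph{The mean.} Lemma \ref{lem:norm} also gives $\big|\|v_j\|^2-t_j\big|\le d^{-1/4}$ for all $j$, except with probability $e^{-c\sqrt d}$. In that case \eqref{eq:ulln} shows that no step is exceptional.

Fix $i$ and write $z_j=v_j\cdot x_i$. Then $z_{j+1}=z_j+\sqrt{(1+\theta_i)/T}\,Z_j$, where the $Z_j$ are independent standard normals. Hence
\[
\E[u_{j+1}(z_{j+1})\mid v_j]=\E_Z\Big|z_j+\sqrt{1-t_j+\theta_i/T}\,Z\Big|
=u_j(z_j)+\frac{\theta_i}{2T}u_j''(z_j)+O(\eta^2)\,.
\]
The last equality is a Taylor expansion in the variance, which stays above $1/(2T)$. Summing over $j$ gives
\[
\E|w\cdot x_i|-\sqrt{2/\pi}=\frac{\eta r_i}{2T}\sum_{j<T}\sigma(t_j)\,\E h_j(z_j)^2+O(\eta^2)\,,
\]
where the exceptional steps are absorbed in the error. Finally, $z_j$ is within $O(\eta)$ in $L^2$ of $T^{-1/2}\sum_{l<j}Z_l\sim N(0,t_j)$. Thus $\E h_j(z_j)^2=1+O(\eta)$, which proves (i).
\end{proof}

\subsection{From one neuron to an exact fit}\label{sec:exact}
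The first block of neurons below carries almost all the cost. We then fit residuals repeatedly, as in \cite{BELM}, and finish with a variant of Baum's construction \cite{Baum}.

\begin{proof}[Proof of Theorem \ref{thm:UB}]
Fix $\epsilon$. Let $\|r\|_\infty\le R$ and $k/(2\log^2d)\le m\le k$. Draw $w_1,\dots,w_m$ from Theorem \ref{thm:neuron} with target $r/R$, and form the block
\[
g(x)=\frac{R}{\mu m}\sum_{\ell=1}^m\Big(|w_\ell\cdot x|-\sqrt{2/\pi}\Big)\,.
\]
By (i)--(iii) and the subgaussian Hoeffding inequality, with probability at least $1-1/n$,
\begin{equation}\label{eq:block}
\mathrm{cost}(g)\le\frac{(1+o(1))R}{\mu\sqrt m},\qquad
\max_i|g(x_i)-r_i|\le CR\Big(\sqrt{\frac dn}+\sqrt{\frac{n\log n}{md}}\Big)\le\frac{R}{\log^3d}\,.
\end{equation}

First use a block of $\lfloor k(1-1/\sqrt{\log d})\rfloor$ neurons with $r=y$. Then use $\lceil10\log n\rceil$ blocks of $\lfloor k/\log^2d\rfloor$ neurons, each aimed at the current residual. By \eqref{eq:block}, these later blocks have total cost $O\big(\log^{-2}d/(\mu\sqrt k)\big)$. The remaining residual $r$ satisfies $\|r\|_\infty\le n^{-10}$.

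To remove it, fix in advance a partition of $[n]$ into $O(n/d)$ groups of size at most $d/2$. With high probability, for every group $S$, the rows $(x_i)_{i\in S}$ have least singular value at least $1$, and every other $x_j$ is at distance at least $1$ from their span.

For each $S$, let $w_S$ be the least-norm solution of $w\cdot x_i=n^7r_i$ $(i\in S)$, plus an independent standard Gaussian vector in the orthogonal complement of that span. Put $\delta=n^{-3}$. For $j\notin S$, the variable $w_S\cdot x_j$ is Gaussian with variance at least $1$, so $\P(|w_S\cdot x_j|\le2\delta)\le2\delta$. With high probability none of these at most $n^2$ events occurs, and $\|w_S\|\le3\sqrt d$ for all $S$. The function
\[
\chi(t)=\tfrac12\big(-|t+2\delta|+2|t+\delta|-2|t-\delta|+|t-2\delta|\big)
\]
equals $t$ on $[-\delta,\delta]$ and vanishes outside $[-2\delta,2\delta]$. So $\sum_Sn^{-7}\chi(w_S\cdot x)$ takes the value $r_i$ at every $x_i$, at cost $O(n^{-5})$.

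The sum $f$ of all the pieces satisfies \eqref{eq:fit}. The corrections use $O(k/\log d)$ neurons, so the total is at most $k-2$. Each direction, given the earlier ones, has a density on an affine space of dimension at least $d/2>k$. The directions are thus almost surely linearly independent, and $f\in\cR_k$. Its cost is at most
\[
\frac{1+o(1)}{\mu\sqrt k}\le\frac{c_*+o(1)}{1-3\epsilon}\sqrt{\frac{n}{kd}}\,.
\]
Since $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\subsection{One more nonlinear unit beats $c_*$}\label{sec:norm}
In the regime of Theorem \ref{thm:UB}, apply Lemma \ref{lem:ell} with $\theta=\eta y$ and $\eta=2(1-\epsilon)\sqrt{d/n}$. Let $W$ have $m=\lfloor k(1-1/\sqrt{\log d})\rfloor$ independent $N(0,\rho)$ rows, and replace the first block above by
\[
g(x)=\frac2\eta\Big(\frac{\|Wx\|}{\sqrt m}-1\Big)\,.
\]
With high probability $\|Wx_i\|/\sqrt m=\sqrt{1+\eta y_i}+O(\sqrt{\log n/m})$ for all $i$, so the error bound in \eqref{eq:block} still holds. Also $\Lip(g)\le(2+o(1))/(\eta\sqrt m)$. After the same corrections, and letting $\epsilon\to0$, we get an exact fit with Lipschitz constant at most $(1+o(1))\sqrt{n/k}$ in the original scaling. Thus a single Euclidean norm unit on top of the first layer lowers the constant from $c_*$ to at most $1$.

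\section{Matching lower bounds}\label{sec:LB}
\subsection{The case $n\ll d$}\label{sec:highLB}
We finish the proof of Theorem \ref{thm:high} by refining the projection argument of \cite[Theorem 4]{BLN}. Let $P$ be the orthogonal projection onto the span of the weight vectors, so that $f(x)=f(Px)$. If $y_i=1$ and $y_j=-1$, then $2\le\Lip(f)\|P(x_i-x_j)\|$.

Square this and average over all such pairs. Let $m_+$ and $m_-$ be the means of the two classes, each of which has $(1/2+o(1))n$ points. We obtain
\[
\frac4{\Lip(f)^2}\le\frac{2+o(1)}n\sum_i\|Px_i\|^2-2\,Pm_+\cdot Pm_-\,.
\]
The sum is at most $k\|X\|_\op^2=(1+o(1))k$. Moreover
\[
-2\,Pm_+\cdot Pm_-\le\tfrac12\|m_+-m_-\|^2=(2+o(1))/n\,.
\]
Hence $\Lip(f)^2\ge(2-o(1))\,n/(k+1)$.

\subsection{The best single neuron}
For a $1$-Lipschitz function $\phi$, let
\[
\tilde\phi(t)=\phi(t)-\E\phi(Z)-t\,\E[Z\phi(Z)]\,.
\]
Since $\E[Z\phi(Z)]=\E\phi'(Z)$, this function is $2$-Lipschitz. We remove the affine part because the affine parts of all neurons add up to a single affine function, which contributes little to the fit.

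\begin{theorem}\label{thm:single}
Let $d\ll n\ll d^2$. With high probability, for all $1$-Lipschitz $\phi$ and all $w\in\mS^{d-1}$,
\[
\sum_{i=1}^ny_i\,\tilde\phi(w\cdot x_i)\le(E_*+o(1))\sqrt{nd}\,.
\]
\end{theorem}

We use the zero-temperature Parisi formula of Chen and Sen \cite[Theorem 1]{CS}; see also \cite{JT}. Let $\xi(q)=\sum_{p=2}^D\alpha_p^2q^p$, and let $H$ be the centered Gaussian process on $\mS^{d-1}$ with covariance $\xi(w\cdot w')$. Then
\begin{equation}\label{eq:parisi}
\lim_{d\to\infty}\frac{\E\max_wH(w)}{\sqrt d}=\inf_\zeta\ \frac12\int_0^1\Big(\xi''(q)\zeta(q)+\frac1{\zeta(q)}\Big)dq\,,
\end{equation}
where $\zeta$ ranges over the positive, continuous, nonincreasing, concave functions on $[0,1]$. For fixed $D$ the convergence is uniform over bounded sets of coefficients. Indeed, each pure degree-$p$ process has expected maximum $O_p(\sqrt d)$, so the ratio on the left is Lipschitz in $(\alpha_p)$, uniformly in $d$.

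\begin{proof}
Condition on the labels. Fix $\phi$ for now, and write $S(w)=\sum_iy_i\tilde\phi(w\cdot x_i)$. Let $\alpha_p$, $p\ge2$, be the coefficients of $\tilde\phi$ in the orthonormal Hermite basis, and set $\xi(q)=\sum_{p\ge2}\alpha_p^2q^p$. Each summand of $S$ is centered, with covariance $\xi(w\cdot w')$. For standard normals $Z,Z'$ with correlation $q\in[0,1]$, [Appendix \ref{app:gauss}, Lemma \ref{lem:borell}] gives
\begin{equation}\label{eq:stab}
\xi'(q)=\mathrm{Cov}\big(\phi'(Z),\phi'(Z')\big)\le\frac2\pi\arcsin q=\int_0^q\sigma(t)^2\,dt\,.
\end{equation}
In particular $\sum_pp\alpha_p^2\le1$.

\emph{Reduction to a spin glass.} Let $\cN$ be an $\epsilon$-net of the sphere with $\log|\cN|\le d\log(3/\epsilon)$. The increment $S(w)-S(w')$ has subgaussian norm $O(\sqrt n\|w-w'\|)$. Chaining therefore gives, with an absolute constant $C_0$,
\[
\E\max_{\mS^{d-1}}S\le\E\max_{\cN}S+C_0\,\epsilon\sqrt{nd\log(3/\epsilon)}\,.
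\]
Let $H$ be the Gaussian process with covariance $\xi(w\cdot w')$. By [Appendix \ref{app:gauss}, Lemma \ref{lem:lind}] with $\beta=(d/n)^{1/3}$,
\[
\E\max_\cN S\le\sqrt n\,\E\max_\cN H+Cn^{1/3}d^{2/3}\,,
\]
and the last term is $o(\sqrt{nd})$. The part of $H$ of degree above $D$ has variance at most $1/D$. Its expected maximum over $\cN$ is thus at most $\sqrt{2d\log(3/\epsilon)/D}$.

\emph{The ground state.} Apply \eqref{eq:parisi} to the truncation $\xi_D$ of $\xi$ at degree $D$. The function $\zeta_*=1/\sigma=\sqrt{\pi/2}\,(1-q^2)^{1/4}$ is concave and decreasing. Taking $\zeta=\zeta_*+\delta$ and letting $\delta\to0$, we may use it as a test function. Since $\xi_D'(0)=0$ and $\zeta_*(1)=0$, two integrations by parts and \eqref{eq:stab} give
\[
\int_0^1\xi_D''\,\zeta_*=\int_0^1\xi_D'\cdot(-\zeta_*')\le\int_0^1\Big(\int_0^q\sigma^2\Big)(-\zeta_*'(q))\,dq=\int_0^1\sigma^2\zeta_*=E_*\,.
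\]
As $\int_0^11/\zeta_*=E_*$ too, the right side of \eqref{eq:parisi} is at most $E_*$. Let $d\to\infty$, then $D\to\infty$, then $\epsilon\to0$. We conclude that $\E\max S\le(E_*+o(1))\sqrt{nd}$, uniformly in $\phi$.

\emph{All activations at once.} The quantity $\max S$ is a $2\sqrt n$-Lipschitz function of $X$. It therefore exceeds its mean by $t\sqrt{nd}$ with probability at most $e^{-t^2d/8}$. So the bound holds with high probability for any fixed family of $e^{o(d)}$ activations.

We may assume $\phi(0)=0$. Let $\kappa=n^{-1/4}$ and $J=[-2\sqrt d,2\sqrt d]$. Consider the functions that vanish at $0$, have slope $\pm1$ on each cell of a grid of mesh $\kappa$ covering $J$, and are constant beyond the grid. There are $\exp(O(\sqrt d/\kappa))=e^{o(d)}$ of them, and one of them, say $\phi_0$, is within $2\kappa$ of $\phi$ on $J$. It follows that $|\tilde\phi(t)-\tilde\phi_0(t)|\le C\kappa(1+|t|)$ on $J$.

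With high probability $\max_i\|x_i\|\le2\sqrt d$ and $\|X\|_\op\le2\sqrt n$. Replacing $\phi$ by $\phi_0$ then changes $S(w)$ by at most $C\kappa n=o(\sqrt{nd})$.
\end{proof}

\subsection{Independent directions}
\begin{proof}[Proof of Theorem \ref{thm:LB}(a)]
Write $f$ as in \eqref{eq:ridge} with unit vectors $w_\ell$, and assume $L=\Lip(f)<\infty$. By linear independence the arguments $w_\ell\cdot x$ can be varied separately. Hence each $g_\ell$ is Lipschitz, and
\[
\Big\|v+\sum_\ell g_\ell'(t_\ell)w_\ell\Big\|\le L\quad\text{for almost every }(t_1,\dots,t_m).
\]
Let $m_\ell-s_\ell$ and $m_\ell+s_\ell$ be the essential infimum and supremum of $g_\ell'$. Then $\|v+\sum_\ell(m_\ell\pm s_\ell)w_\ell\|\le L$ for every choice of signs. Averaging the square over the signs gives $\sum_\ell s_\ell^2\le L^2$.

Each $g_\ell$ is an affine function plus $s_\ell\phi_\ell$, with $\phi_\ell$ $1$-Lipschitz. Therefore
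\begin{equation}\label{eq:decomp}
f(x)=b'+v'\cdot x+\sum_\ell s_\ell\,\tilde\phi_\ell(w_\ell\cdot x),\qquad\sum_\ell s_\ell\le L\sqrt k\,.
\end{equation}
The last sum in $f$ is orthogonal to affine functions under the law of $z\sim N(0,I_d)$. So $b'=\E f(z)$ and $v'=\E\nabla f(z)$, and in particular $\|v'\|\le L$.

With high probability $\max_i\|x_i\|\le2\sqrt d$, $\|\sum_iy_ix_i\|\le2\sqrt{nd}$, and $|\sum_iy_i|\le\min(k,n)^{1/4}\sqrt n$. Some data point has $|f(x_i)|\le2$, which gives $|b'|\le2+3L\sqrt d$. Since $k\to\infty$, Theorem \ref{thm:single} yields
\[
(1-\gamma)n\le\sum_iy_if(x_i)\le o(n)+(E_*+o(1))\,L\sqrt{knd}\,.
\]
This is the claim, after undoing the rescaling.
\end{proof}

\subsection{Spectral norm proxy}
\begin{proof}[Proof of Theorem \ref{thm:LB}(b)]
Let $L=\|a\|\,\|W\|_\op$, which is at least $\Lip(f)$. The $\ell$th neuron is a ridge function with Lipschitz constant at most $s_\ell=|a_\ell|\,\|w_\ell\|$. As in \cite[Theorem 3]{BLN}, we have $\sum_\ell s_\ell\le\|a\|\,\|W\|_{\mathrm F}\le L\sqrt k$. So \eqref{eq:decomp} holds after normalizing the $w_\ell$, and the rest of the preceding proof applies unchanged.
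\end{proof}

\appendix
\section{Results on ellipsoid fitting}\label{app:ell}
In this appendix $x_1,\dots,x_n$ are independent $N(0,I_d)$ vectors.

\begin{lemma}\label{lem:semi}
For every $\epsilon\in(0,1)$ there are $\delta>0$ and $K_0\ge2$ such that the following holds for large $d$. Call $u\in\R^n$ \emph{flat} if $\sqrt d\,\|u\|_\infty\le\delta\|u\|$. For each flat $u$ there is a random matrix $\rho(u)$, independent of the $x_i$ with $u_i=0$, such that $\tr\rho(u)=1$, $0\preceq\rho(u)\preceq K_0I/d$, $\E\rho(u)=I/d$, and
\[
\E\sum_iu_i\big(x_i^\top\rho(u)x_i-1\big)\ge(2-\epsilon)\sqrt d\,\|u\|\,.
\]
\end{lemma}

\begin{proof}
We may assume $\|u\|=1$. Let $Y=d^{-1/2}\sum_iu_i(x_ix_i^\top-I)$. We claim that its spectral distribution tends in probability to the semicircle law on $[-2,2]$, along any sequence with $d\to\infty$ and $\sqrt d\|u\|_\infty\to0$.

Let $\varphi$ be the characteristic function of that law. Fix $t$ and put $F(Y)=|\frac1d\tr e^{\mathrm itY}-\varphi(t)|^2$. By Duhamel's formula and H\"older's inequality, the $j$th derivative of $\frac1d\tr e^{\mathrm itY}$ in a symmetric direction $A$ has modulus at most $|t|^j\frac1d\tr|A|^j$. So the third derivative of $F$ is at most $C|t|^3\frac1d\tr|A|^3$.

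Each matrix $x_ix_i^\top-I$ has the same first two moments as a GOE matrix with off-diagonal variance $1$. Both kinds of matrices satisfy $\E\frac1d\tr|A|^3\le Cd^2$. Replacing the summands by GOE matrices one at a time therefore changes $\E F$ by at most $C|t|^3\sqrt d\sum_i|u_i|^3$, which tends to $0$. Wigner's theorem gives the claim.

Choose $K_0$ so that the semicircle law gives mass more than $2/K_0$ to $(2-\epsilon/2,2]$. Let $\rho(u)$ be the projection onto the top $\lceil d/K_0\rceil$ eigenvectors of $Y$, divided by its rank, with ties broken uniformly at random. Rotation invariance gives $\E\rho(u)=I/d$. For small $\delta$ and large $d$, we have $\tr(\rho(u)Y)\ge2-\epsilon/2$ with probability as close to $1$ as we wish. In all cases $\tr(\rho(u)Y)\ge\frac1d\tr Y$, which has second moment $2/d^2$. Hence $\E\,\tr(\rho(u)Y)\ge2-\epsilon$.
\end{proof}

\begin{lemma}\label{lem:ell}
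Fix $\epsilon\in(0,1)$ and $B>0$, and let $d\log^{10}d\le n\le d^2/\log^{10}d$. There is $K=K(\epsilon)$ such that the following holds with high probability. For every $\theta\in\R^n$ with
\[
\|\theta\|\le2(1-\epsilon)\sqrt d\qquad\text{and}\qquad\|\theta\|_\infty\le B\sqrt{d/n}\,,
\]
there is a symmetric matrix $\rho$ with $\tr\rho=1$, $\frac1{Kd}I\preceq\rho\preceq\frac KdI$, and $x_i^\top\rho x_i=1+\theta_i$ for all $i$.
\end{lemma}

\begin{proof}
Take $\delta,K_0$ from Lemma \ref{lem:semi} and set $K=\max(K_0,6/\epsilon)$. Let $\mathcal B$ be the compact convex set of matrices satisfying the trace and spectral constraints, and define
\[
h(s)=\max_{\rho\in\mathcal B}\sum_is_i(x_i^\top\rho x_i-1)\,.
\]
By the separation theorem, it suffices to prove $h(s)\ge s\cdot\theta$ for all unit $s\in\R^n$ and all admissible $\theta$.

Let $m_0=\lfloor d/\log^2d\rfloor$ and $m_1=\lfloor\sqrt{nd}\rfloor$. Write $X_S$ for the rows of $X$ indexed by $S$. By union bounds, with high probability,
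\begin{equation}\label{eq:good}
\max_{i,j}|x_i\cdot x_j-d\,\mathbf 1_{i=j}|\le C\sqrt{d\log d}\,,\qquad\max_{|S|=m_0}\|X_S\|_\op\le2\sqrt d\,.
\end{equation}

\emph{Splitting $s$.} Fix a unit vector $s$, and let $S$ index its $m_0$ largest entries in absolute value. Let $s'$ and $s''$ be obtained from $s$ by setting to zero its $m_0$, respectively $m_1$, largest entries. Put
\[
N=\|s_S\|_1+\sqrt d\,\|s'\|\ge1,\qquad\omega=(d/n)^{1/4}\le\log^{-5/2}d\,.
\]
Using the bound on $\|\theta\|_\infty$ for the $m_1$ largest entries, we get
\begin{equation}\label{eq:target}
s\cdot\theta\le2(1-\epsilon)\sqrt d\,\|s''\|+B\omega N\,.
\end{equation}
Also $\|s''\|_\infty\le\|s'\|/\sqrt{m_1-m_0}$ and $\|s'\|_\infty\le\|s_S\|_1/m_0$. Consequently:
\begin{align}
&\text{either $s''$ is flat, or }\ \sqrt d\,\|s''\|\le C\omega N;\label{eq:alt1}\\
&\text{either $s'$ is flat, or }\ \sqrt d\,\|s'\|\le C\|s_S\|_1\log^2d.\label{eq:alt2}
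\end{align}

\emph{The conditional mean.} Condition on $X_S$, assuming that it satisfies the bounds in \eqref{eq:good}. For a random matrix $\rho$, write
\[
G(\rho)=\E\Big[\sum_is_i(x_i^\top\rho x_i-1)\,\Big|\,X_S\Big]\,.
\]
Extend the notation of Lemma \ref{lem:semi} by $\rho(u)=I/d$ when $u$ is not flat. For $u\in\{s',s''\}$, the indices outside both $S$ and the support of $u$ contribute $0$ to $G(\rho(u))$. The indices in $S$ contribute $\sum_{i\in S}s_i(\|x_i\|^2/d-1)=O(\omega N)$. The same computation gives $G(I/d)=O(\omega N)$. By Lemma \ref{lem:semi} and \eqref{eq:alt1},
\[
G(\rho(s''))\ge(2-\epsilon)\sqrt d\,\|s''\|-C\omega N,\qquad
G(\rho(s'))\ge\sqrt d\,\|s'\|\,\mathbf 1_{s'\text{ flat}}-C\omega N\,.
\]

To handle the largest entries, define
\[
\rho_S=\frac Id+\frac1{8d^2}\sum_{i\in S}\mathrm{sign}(s_i)\Big(x_ix_i^\top-\frac{\|x_i\|^2}dI\Big)\,.
\]
This matrix has trace $1$. By \eqref{eq:good} it satisfies $0\preceq\rho_S\preceq2I/d$, and
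\[
x_j^\top\rho_Sx_j-1=\mathrm{sign}(s_j)/8+O(1/\log d)\qquad\text{for } j\in S.
\]
Indices outside $S$ contribute $0$ to $G(\rho_S)$, so $G(\rho_S)\ge\|s_S\|_1/10$. Together with \eqref{eq:alt2}, this gives $G(\rho(s'))+G(\rho_S)\ge cN/\log^2d$.

The mixture $(1-\frac\epsilon2)\rho(s'')+\frac\epsilon6\big(\rho(s')+\rho_S+I/d\big)$ lies in $\mathcal B$. Since $\omega\ll\log^{-2}d$, we obtain
\begin{equation}\label{eq:mean}
\E[h(s)\mid X_S]\ge2(1-\epsilon)\sqrt d\,\|s''\|+cN/\log^2d\,.
\end{equation}

\emph{Concentration.} In the definition of $h(s)$, replace each $x_i$ with $i\notin S$ by its projection onto the ball of radius $2\sqrt d$. This changes nothing on the event \eqref{eq:good}, and it changes the conditional mean by at most $e^{-cd}$. The modified function is Lipschitz in $(x_i)_{i\notin S}$, with constant $4K\|s'\|/\sqrt d$. By Gaussian concentration, except with probability $e^{-4n\log n}$, it falls below its conditional mean by at most
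\[
C\|s'\|\sqrt{\frac{n\log n}d}\le CN\sqrt{\frac{n\log n}{d^2}}\ll\frac N{\log^2d}\,.
\]

Take a union bound over an $n^{-2}$-net of the unit sphere of $\R^n$, of size at most $e^{3n\log n}$. By \eqref{eq:target} and \eqref{eq:mean}, with high probability $h(s)-s\cdot\theta\ge c/\log^2d$ for all $s$ in the net and all admissible $\theta$. On the event \eqref{eq:good}, this difference is $C\sqrt n$-Lipschitz in $s$. It is therefore positive on the whole sphere.
\end{proof}

\section{Results on Gaussian vectors and processes}\label{app:gauss}
\begin{lemma}\label{lem:norm}
Let $v=\sum_jg_j$ be a finite sum in which $g_j$, given the past, has law $N(0,\tau_j\rho_j)$. Assume that the $\tau_j\ge0$ are deterministic with total $\tau\le1$, that $\tr\rho_j=1$, and that $\rho_j\preceq KI/d$. Then for $\delta\in(0,1]$,
\[
\P\big(\big|\|v\|^2-\tau\big|>\delta\big)\le2e^{-\delta^2d/(16K)}\,.
\]
\end{lemma}

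\begin{proof}
For $g\sim N(0,\tau_j\rho_j)$, a fixed vector $u$, and any real $\lambda$ with $2\lambda\tau_jK<d$,
\[
\E e^{\lambda\|u+g\|^2}=\frac{\exp\big(\lambda\,u^\top(I-2\lambda\tau_j\rho_j)^{-1}u\big)}{\det(I-2\lambda\tau_j\rho_j)^{1/2}}\le e^{\lambda'(\tau_j+\|u\|^2)},\qquad\lambda'=\frac\lambda{1-2\lambda\tau_jK/d}\,.
\]
Here we used $-\log(1-x)\le x/(1-x)$, and the fact that $p\mapsto\lambda/(1-2\lambda\tau_jp)$ is nondecreasing. Iterating from the last increment to the first gives, for $|\lambda|\le d/(4K)$,
\[
\log\E e^{\lambda\|v\|^2}\le\frac{\lambda\tau}{1-2\lambda K/d}\le\lambda\tau+\frac{4\lambda^2K}d\,.
\]
Apply Markov's inequality with $\lambda=\pm\delta d/(8K)$.
\end{proof}

\begin{lemma}\label{lem:borell}
Let $Z,Z'$ be jointly Gaussian standard normals with correlation $q\in[0,1]$. For every measurable $h:\R\to[-1,1]$, we have $\mathrm{Cov}(h(Z),h(Z'))\le\frac2\pi\arcsin q$.
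\end{lemma}

\begin{proof}
The covariance is a positive semidefinite quadratic form in $h$, and $h$ is an average of functions $2\cdot\mathbf 1_A-1$. By convexity it suffices to treat one such function. Borell's theorem \cite{Borell} states that $\P(Z\in A,Z'\in A)\le\P(Z\le b,Z'\le b)$ when $\P(Z\in A)=\P(Z\le b)$. The derivative of the right side in $q$ is the joint density at $(b,b)$. Hence the covariance is at most
\[
4\int_0^q\frac{e^{-b^2/(1+t)}}{2\pi\sqrt{1-t^2}}\,dt\le\frac2\pi\arcsin q\,.\qedhere
\]
\end{proof}

The last lemma is the usual Lindeberg argument for maxima, as in \cite{Chat}.

\begin{lemma}\label{lem:lind}
Let $V_1,\dots,V_n$ be independent centered processes on a finite set $\cN$, with every $V_i(w)$ of subgaussian norm $O(1)$. Let $G_1,\dots,G_n$ be independent centered Gaussian processes with the same covariances. Then for $\beta\in(0,1]$,
\[
\E\max_{\cN}\sum_iV_i\le\E\max_\cN\sum_iG_i+\frac{\log|\cN|}\beta+Cn\beta^2\,.
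\]
\end{lemma}

\begin{proof}
The function $F(h)=\beta^{-1}\log\sum_we^{\beta h(w)}$ lies between $\max h$ and $\max h+\beta^{-1}\log|\cN|$. Fix $h$, let $V$ be $V_i$ or $G_i$, and let $\langle\cdot\rangle_t$ denote the average over $\cN$ with weights proportional to $e^{\beta(h+tV)}$. For $t\in[0,1]$, Jensen's inequality gives
\[
\Big|\frac{d^3}{dt^3}F(h+tV)\Big|\le8\beta^2\langle|V|^3\rangle_t\le8\beta^2\,\langle|V|^3e^{\beta tV}\rangle_0\,\langle e^{-\beta tV}\rangle_0\,.
\]
By Cauchy--Schwarz and the subgaussian bound, the right side has expectation at most $C\beta^2$. The Taylor terms of order one and two at $t=0$ have the same expectation for $V_i$ and $G_i$. Exchanging the $n$ summands one at a time thus changes $\E F$ by at most $Cn\beta^2$.
\end{proof}

\end{document}
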